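# The Strength of Norm-induced Cuts: Sharp Bounds for Vector-valued Lipschitzian Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The norm-induced cutting method of Göß, Martin, Pokutta, and Sharma turns each evaluation of a vector-valued Lipschitzian constraint into one excluded ball. We determine how many evaluations this can waste on a given instance when a bound on the optimal value, or infeasibility, has to be certified. Let the domain be a compact subset of a normed space $\mathbb R^n$, and let the range carry the $q$-norm, $1\le q<\infty$. Suppose that the true Lipschitz constant is at most $1-\eta$ times the known one, $0<\eta\le1/2$. *Joint cuts* impose all Lipschitz inequalities between a candidate and the evaluated points simultaneously. We prove that they save at most a factor of order $\eta^{-\max\{n-1,\,n/q\}}$, with a constant depending only on $n$ and $q$. If the domain norm is polyhedral or the $q$-norm, this order is attained, even against optimally placed norm-induced cuts. If both norms are Euclidean, or if $n=1$, no deterministic method saves more. For $n\ge2$ and suitably chosen domains and domain norms, however, arbitrary methods can save $\eta^{-n}$ up to logarithmic factors, and this exponent is optimal. Weighted maximum norms are the only monotone range norms for which norm-induced cuts never lose information.

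**Keywords.** Global optimization, Lipschitz optimization, outer approximation, certificate complexity, Lipschitz extension.

## 1. Introduction

We consider the problem

$$
\min_x\ f(x)\quad\text{s.t.}\quad r(x)\le0,\quad x\in\Omega. \tag{P}
$$

Here, $\Omega$ is a non-empty compact subset of $(\mathbb R^n,\|\cdot\|)$ and $f$ is continuous. Both are known, whereas $r:\Omega\to\mathbb R^m$ is accessible only through evaluations. The range carries a monotone norm $\|\cdot\|_Y$, i.e., $|z_j|\le|z'_j|$ for all $j$ implies $\|z\|_Y\le\|z'\|_Y$. One Lipschitz constant for the whole function $r$ is given, and we scale it to $L=1$. With the component-wise notation $z_+=\max(z,0)$ and $z_-=\min(z,0)$, the violation at $x$ is

$$\rho(x):=\|r(x)_+\|_Y .$$

Göß, Martin, Pokutta, and Sharma [3] solve (P) by the *norm-induced cutting method* (NIC). It minimizes $f$ globally over the current relaxation, initially $\Omega$. If the minimizer $s$ is infeasible, it adds the cut

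$$\|x-s\|\ge\rho(s) \tag{NC}$$

and repeats. They prove correctness and give worst-case complexity bounds of order $\varepsilon^{-n}$ for accuracy $\varepsilon$.

Worst-case bounds leave open whether the cut itself can be improved. It retains a single number from the vector $r(s)$, and it treats each evaluation separately. For a scalar constraint, nothing is lost in this way. For vector-valued constraints, we will see that even a component that is never violated can help to prove infeasibility. If it uses up most of the common Lipschitz constant, the other components have little room to vary.

This effect depends on how tight $L$ is. We say that $r$ has *slack* $\eta\in(0,1/2]$ if it is $\lambda$-Lipschitz with $\lambda:=1-\eta$. Methods are not told the slack and must be correct for all $1$-Lipschitz functions.

### 1.1. Contribution

We fix an instance and a bound on its optimal value, and compare the number $N_{\rm NIC}$ of cuts that NIC needs to certify this bound with three benchmarks. These are the fewest evaluations that suffice when using norm-induced cuts ($N_{\rm cut}$), joint cuts ($N_{\rm joint}$), or any valid argument ($N_{\rm all}$); see Section 2. For the $q$-norm on the range, $1\le q<\infty$, set

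$$\kappa:=\max\{n-1,\ n/q\}.$$

For instances with slack $\eta$, we prove the following.

(i) It holds that $N_{\rm NIC}\le C_{n,q}\,\eta^{-\kappa}N_{\rm joint}$, for every domain norm, every $\Omega$, and every $m$ (Theorem 3.4). If both norms are Euclidean, or if $n=1$, then $N_{\rm joint}=N_{\rm all}$.

(ii) If the domain norm is polyhedral or the $q$-norm, there are instances on polytopes with $N_{\rm cut}\ge c\,\eta^{-\kappa}N_{\rm joint}$ (Theorem 4.1). Thus (i) is sharp, and no rule for placing the cuts avoids the loss.

(iii) For all monotone range norms, $N_{\rm NIC}\le C_n\eta^{-n}\log(2m/\eta)N_{\rm all}$ (Theorem 3.1). For $n\ge2$ and each $q<\infty$, the exponent $n$ is attained for a suitable domain norm. For $q>1$, our example has a non-convex domain (Theorem 4.4).

(iv) The identity $N_{\rm cut}=N_{\rm all}$ holds for all instances exactly if the range norm is a weighted maximum norm (Theorem 4.3).

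All results count evaluations of $r$. They do not concern the effort of solving the subproblems.

### 1.2. Related Work

#### 1.2.1. Instance-dependent Bounds

For a univariate Lipschitzian objective, Hansen, Jaumard, and Lu [4] show that Piyavskii's method is within a constant factor of the best possible one. For $n$ variables, Bachoc, Cesari, and Gerchinovitz [1] characterize the cost of certification by an integral, up to a factor of order $\eta^{-n}\log(1/\varepsilon)$. Zhao [8] removes the logarithm in $\varepsilon$ and finds the optimal factor. Its order is $\eta^{-(n-1)}$ for $n\ge2$ and $\log(1/\eta)$ for $n=1$.

We borrow the perturbation by a bump of slope proportional to $\eta$ from [1]. As in [8], we bound the contribution of each evaluation separately, and one of our examples has the valley shape used there. These works treat scalar functions, for which the optimal certificates are covers by balls. In our setting, they are not, and the difference is what we measure.

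#### 1.2.2. Vector-valued Lipschitz Information

Intersecting balls in the range is the classical device behind Kirszbraun's theorem [5], so we claim no novelty for the idea of a joint cut. The closest algorithmic work that we know is by Baran and Demaine [2], who search for nearest points on black-box curves, i.e., $n=1$ with a Euclidean range. Following Günther and Wong, they confine the curve between two samples to an ellipse. They also note that two samples determine a straight piece traversed at maximal speed, and Theorem 4.1 builds on this rigidity. Their analysis compares an adaptive algorithm with the best certificate made of ellipses. It does not compare such certificates with covers by balls.

## 2. Joint Cuts and Certificates

In this section, we define the benchmarks and collect their basic properties. The letters $C,c>0$ denote constants whose values may change between occurrences, and $q'$ is the conjugate exponent of $q$.

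**Definition 2.1.** Let $S\subseteq\Omega$ be finite. A point $x\in\Omega$ satisfies the *joint cut in $S$* if

$$\exists\, z\le0:\qquad \|z-r(s)\|_Y\le\|x-s\|\quad\text{for all }s\in S. \tag{JC}$$

Every feasible $x$ satisfies (JC) with $z=r(x)$. Replacing (NC) by (JC) adds $m$ variables to the subproblems of NIC. For Euclidean norms, the added constraints remain quadratic.

Now fix $\tau\in\mathbb R$ such that

$$A:=\{x\in\Omega\mid f(x)\le\tau\}$$

is non-empty and contains no feasible point. Certifying this fact means proving that the optimal value exceeds $\tau$. For $A=\Omega$, it means proving infeasibility. We regard $\tau$ as part of the instance.

**Definition 2.2.** We denote by $N_{\rm cut}$, $N_{\rm joint}$, and $N_{\rm all}$ the least cardinality of a set $S\subseteq\Omega$ such that, respectively,

a) every $x\in A$ violates (NC) for some $s\in S$;

b) every $x\in A$ violates (JC);

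c) no $1$-Lipschitz function $\tilde r:\Omega\to\mathbb R^m$ that agrees with $r$ on $S$ has a feasible point in $A$.

Further, $Z$ is the set of iterates of NIC that lie in $A$, under arbitrary tie-breaking, and $N_{\rm NIC}:=|Z|$.

A correct deterministic method needs at least $N_{\rm all}$ evaluations, since it cannot distinguish $r$ from $\tilde r$. Conversely, a method that starts with an optimal set $S$ needs no more on this instance.

**Lemma 2.3.** Distinct points $x,y\in Z$ satisfy

$$\|x-y\|\ge\tfrac12\max\{\rho(x),\rho(y)\}. \tag{1}$$

For each $s\in\Omega$, at most $7^n$ points $x\in Z$ satisfy $\rho(x)\ge2\|x-s\|$.

*Proof.* By monotonicity, $\rho$ is $1$-Lipschitz. If $x$ precedes $y$, then $\rho(x)\le\|x-y\|$ and hence $\rho(y)\le2\|x-y\|$. This is (1).

If $\rho(x)\ge2\|x-s\|$, then $\|x-s\|\le\rho(s)$ and $\rho(x)\ge2\rho(s)/3$. Such points have mutual distance at least $\rho(s)/3$. By comparing volumes, a ball of radius $R$ contains at most $(1+2R/\delta)^n$ points of mutual distance at least $\delta$, and the claim follows. ∎

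**Lemma 2.4.** It holds that $1\le N_{\rm all}\le N_{\rm joint}\le N_{\rm cut}\le N_{\rm NIC}<\infty$. If both norms are Euclidean, or if $n=1$, then $N_{\rm all}=N_{\rm joint}$.

*Proof.* Since $\rho$ has a positive minimum on $A$, the set $Z$ is finite by (1). NIC selects points of $A$ until all of $A$ is cut off, so $N_{\rm cut}\le N_{\rm NIC}$. As $\|z-r(s)\|_Y\ge\rho(s)$ for $z\le0$, a) implies b). Taking $z=\tilde r(x)$ shows that b) implies c), and the empty set fails c).

Suppose that $x\in A$ satisfies (JC) with some $z$. Then $r|_S$, together with the assignment $x\mapsto z$, is $1$-Lipschitz. For Euclidean norms, Kirszbraun's theorem [5] extends it to $\mathbb R^n$ with the same constant. For $n=1$, piecewise linear interpolation with constant continuation does so. In both cases, c) implies b). ∎

## 3. Upper Bounds on the Possible Improvement

### 3.1. Arbitrary Methods

We begin with a bound that requires nothing of the range norm beyond monotonicity.

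**Theorem 3.1.** Let $r$ have slack $\eta$. Then

$$N_{\rm NIC}\le C\,\eta^{-n}\log(2m/\eta)\,N_{\rm all},$$

where $C$ depends only on $n$.

*Proof.* Let $S$ satisfy c), and let $x\in Z$. Put $u=r(x)_+/\rho(x)$ and $w_j=\eta/(2m\|e_j\|_Y)$, so that $\|u\|_Y=1$ and $\|w\|_Y\le\eta/2$. Define component-wise

$$\tilde r(y)=\max\Big\{r(y)-\big(\rho(x)-\tfrac\eta2\|y-x\|\big)_+u,\ \ \min\{r(y),\|y-x\|w\}\Big\}.$$

Then $|\tilde r_j(y)-\tilde r_j(y')|\le|r_j(y)-r_j(y')|+(\eta u_j/2+w_j)\|y-y'\|$. Hence $\tilde r$ is $1$-Lipschitz. As $\tilde r(x)\le0$, there is an $s\in S$ with $\tilde r(s)\ne r(s)$. We assign $x$ to $s$.

Both arguments of the maximum are at most $r(s)$, so both must differ from $r(s)$. With $d=\|x-s\|$, this gives

$$\rho(x)>\eta d/2\qquad\text{and}\qquad\rho(s)>\eta d/(2m).$$

All but $7^n$ of the points assigned to $s$ satisfy $\rho(x)<2d$, and thus $\rho(s)<3d$. Their distances $d$ lie in $\lceil\log_2(6m/\eta)\rceil$ ranges of the form $(D,2D]$. Within one range, the points have mutual distance at least $\eta D/4$ by (1). So each range contains at most $(1+16/\eta)^n$ of them. ∎

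### 3.2. Joint Cuts

From now on in this section, $\|\cdot\|_Y=\|\cdot\|_q$ with $1\le q<\infty$. If $x$ violates (JC), then the choice $z=r(x)_-$ fails. That is, some $s\in S$ satisfies

$$\|r(x)_--r(s)\|_q>\|x-s\|. \tag{2}$$

We use two lemmata to count the iterates that satisfy (2) for one fixed $s$. The first forces the violation to grow on the way from $x$ to $s$.

**Lemma 3.2.** Let $r$ have slack $\eta$, and let $x,s\in\Omega$ satisfy (2). There are $a\in(0,1]$ and $b\in[0,1]$ with $\|(a,b)\|_{q'}=1$ such that, for all $y\in\Omega$,

$$a\rho(y)>\|x-s\|-\lambda\|y-s\|-b\Big(\lambda^q\|x-y\|^q-(\rho(x)-\rho(y))_+^q\Big)^{1/q}. \tag{3}$$

In particular, $a\rho(x)>\eta\|x-s\|$.

*Proof.* Define $g_j=(r_j)_+$ if $r_j(x)>0$ and $g_j=0$ otherwise, and let $h=r-g$. For increments between any two points, we have $|\Delta g_j|+|\Delta h_j|=|\Delta r_j|$. Therefore,

$$\|g(y)-g(y')\|_q^q+\|h(y)-h(y')\|_q^q\le\lambda^q\|y-y'\|^q. \tag{4}$$

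The vectors $h(x)-h(s)$ and $g(s)$ have disjoint supports, and their difference is $r(x)_--r(s)$. By (2) and duality, there is a non-negative pair $(a,b)$ of $q'$-norm one with

$$\|x-s\|<a\|g(s)\|_q+b\|h(x)-h(s)\|_q .$$

Here, $a>0$ by (4). Inserting $y$ and applying Hölder's inequality and (4) to the pair $y,s$, we obtain

$$\|x-s\|<a\|g(y)\|_q+b\|h(x)-h(y)\|_q+\lambda\|y-s\|.$$

Finally, $\|g(y)\|_q\le\rho(y)$ and $\|g(x)\|_q=\rho(x)$. Hence $\|g(x)-g(y)\|_q\ge(\rho(x)-\rho(y))_+$, and (4) for the pair $x,y$ yields (3). The last claim is the case $y=x$. ∎

Inequality (3) is strongest when $y$ lies on the segment from $x$ to $s$. Iterates are at best nearly collinear with $s$, and the resulting error depends on the curvature of the norm. The second lemma controls this error for all norms at once. It is proved in Appendix A.

**Lemma 3.3.** Let $\Sigma$ be the unit sphere of a norm on $\mathbb R^n$, and let $1<p<\infty$ with $p'\ge n$. There are a probability measure $\mu$ on $\Sigma$ and closed sets $U(\theta,w)\subseteq\Sigma$, for $\theta\in\Sigma$ and $0<w\le1$, with the following properties.

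a) $\mu(U(\theta,w))\ge c\,w^{n-1}$, where $c>0$ depends only on $n$.

b) If $U(\theta_1,w_1)$ meets $U(\theta_2,w_2)$ and $w=\max\{w_1,w_2\}$, then $\|\theta_1-\theta_2\|\le w$ and

$$\|\theta_1-d\theta_2\|\le1-d+\frac{d\,w^p}{(1-d)^{p-1}}\qquad\text{for all }0<d<1.$$

We can now prove the main upper bound.

**Theorem 3.4.** Let the range carry the $q$-norm, $1\le q<\infty$, and let $r$ have slack $\eta$. Then

$$N_{\rm NIC}\le C\,\eta^{-\max\{n-1,\,n/q\}}\,N_{\rm joint},$$

where $C$ depends only on $n$ and $q$. If both norms are Euclidean, or if $n=1$, the same holds with $N_{\rm all}$ in place of $N_{\rm joint}$.

*Proof.* The second claim follows from the first by Lemma 2.4. Fix $s\in\Omega$ and translate it to the origin. Let $Z'$ consist of the points $x\in Z$ that satisfy (2) and $\rho(x)<2\|x\|$. By Lemma 2.3, it suffices to show that $|Z'|\le C\eta^{-\kappa}$. For $y\in Z'$, write

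$$d_y=\|y\|,\qquad\theta_y=y/d_y,\qquad u_y=\rho(y)/d_y .$$

Lemma 3.2 gives $\eta<u_y<2$.

**Case $q=1$.** Partition $\Sigma$ into at most $C\eta^{-(n-1)}$ cells of diameter at most $\eta/4$. Consider the points whose directions lie in one cell, and let $x$ be one of largest norm. Any two of them satisfy $\|y-y'\|\le|d_y-d_{y'}|+\eta d_x/4$. Thus (3) gives $\rho(y)>3\eta d_x/4$, and then (1) gives $|d_y-d_{y'}|\ge\eta d_x/8$ for $y\ne y'$. Each cell accounts for at most $1+8/\eta$ points, so $|Z'|\le C\eta^{-n}$.

**Case $1<q<\infty$.** Define $p$ by $p'=\max\{n,q'\}$, and set

$$\gamma=q'/p',\qquad c_0=4^{-q}/q,\qquad w_y=c_0\,\eta^{1-\gamma}u_y^{\gamma}\le c_0u_y\le1.$$

For $\omega\in\Sigma$, let $Z_\omega=\{y\in Z'\mid\omega\in U(\theta_y,w_y)\}$. We will show that

$$\sum_{y\in Z_\omega}w_y^{-(n-1)}\le C\eta^{-\kappa}. \tag{5}$$

Integrating (5) with respect to $\mu$ and using Lemma 3.3 a) then finishes the proof.

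Let $x$ be a point of largest norm in $Z_\omega$, and let $a,b$ be its numbers from Lemma 3.2. Scaling domain and range by the same factor, we may assume $d_x=1$.

*Step 1: The norms are separated.* Let $y\ne y'$ in $Z_\omega$ with $d_{y'}\le d_y$. By Lemma 3.3 b) and (1),

$$\|y-y'\|\le d_y-d_{y'}+c_0\max\{\rho(y),\rho(y')\}\le d_y-d_{y'}+\tfrac12\|y-y'\|.$$

Using (1) once more, we conclude

$$\|y-y'\|\le2(d_y-d_{y'})\qquad\text{and}\qquad\log(d_y/d_{y'})\ge u_y/4. \tag{6}$$

*Step 2: The relative violations grow towards $s$.* Put $\sigma=\max\{a^{q'},\eta\}^{1/q}\le1$, and note that $a\le\sigma^{q-1}$. We claim that every $y\in Z_\omega$ satisfies

$$u_y\ge\tfrac14\eta\sigma^{1-q}\qquad\text{and}\qquad\log(1/d_y)\le q\log(1+4q'u_y/\sigma). \tag{7}$$

For $y=x$, this follows from $u_x>\eta/a\ge\eta\sigma^{1-q}$. Otherwise, write $d=d_y$, $t=1-d>0$, and $u=\max\{u_x,u_y\}$. Lemma 3.3 b) gives

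$$\|x-y\|\le t+c_0d\,\eta^{p(1-\gamma)}\Big(\frac{u^q}{t^{q-1}}\Big)^{p\gamma/q}\le t+c_0\eta+c_0\frac{d\,u^q}{t^{q-1}},$$

because $(q-1)p\gamma/q=p-1$ and the exponents $p(1-\gamma)$ and $p\gamma/q$ sum to one.

By concavity, $(\alpha^q-\beta^q)^{1/q}\le\alpha-\beta^q/(q\alpha^{q-1})$ for $0\le\beta\le\alpha$. We apply this with $\alpha=\lambda\|x-y\|$, which is at most $2t$ by (6). The root in (3) is then at most $\lambda t+c_0\eta+E$, where

$$E=c_0\frac{d\,u^q}{t^{q-1}}-\frac{(\rho(x)-\rho(y))_+^q}{q(2t)^{q-1}}.$$

We have $1-\lambda d=\eta+\lambda t$, $\lambda\ge1/2$, and $1-b\ge a^{q'}/q'$. So (3) implies $a\,d\,u_y+E_+\ge3\eta/4+a^{q'}t/(2q')$. Since $\sigma^qt\le a^{q'}t+\eta$, it follows that

$$\sigma^{q-1}d\,u_y+E_+\ge\frac\eta4+\frac{\sigma^qt}{2q'}. \tag{8}$$

If $u_y\le u_x/2$, then $\rho(x)-\rho(y)\ge u/2$, and $E\le0$ by the choice of $c_0$. In this case, (8) gives the first part of (7). If $u_y>u_x/2$, the first part follows from the bound on $u_x$, and $E_+\le d\,u_y^q/t^{q-1}$.

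In both cases, dividing (8) by $\sigma^qt$ shows that $\zeta=u_y/(\sigma t)$ satisfies $d(\zeta+\zeta^q)\ge1/(2q')$. Hence $\zeta\ge d^{-1/q}/(4q')$. As $t\ge1-d^{1/q}$, we obtain

$$d^{-1/q}-1\le t\,d^{-1/q}\le4q'u_y/\sigma,$$

which is the second part of (7).

*Step 3: Summation.* Group the points of $Z_\omega$ according to $u_y\in[v_k,2v_k)$, where $v_k=2^{k-2}\eta\sigma^{1-q}$ and $k\ge0$. Only groups with $v_k<2$ occur. Let $\vartheta=n/p'\in(0,1]$. By (6), (7), and $\log(1+\xi)\le\xi^\vartheta/\vartheta$, the size of the $k$th group is at most

$$1+\frac{4q}{v_k}\log\Big(1+\frac{8q'v_k}{\sigma}\Big)\le C\sigma^{-\vartheta}v_k^{\vartheta-1}.$$

If $q'\ge n$, then $\gamma=1$ and $\vartheta=n/q'$. The sum in (5) is at most

$$C\sigma^{-n/q'}\sum_{k\ge0}v_k^{-n/q}\le C\sigma^{-n/q'}(\eta\sigma^{1-q})^{-n/q}=C\eta^{-n/q}.$$

If $q'<n$, then $n\ge2$, $\gamma=q'/n$, and $\vartheta=1$. The sum is at most

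$$C\sigma^{-1}\eta^{-(1-\gamma)(n-1)}\sum_{k\ge0}v_k^{-\gamma(n-1)}\le C\eta^{-(n-1)}\sigma^{q(n-1)/n-1}\le C\eta^{-(n-1)},$$

since $q>n/(n-1)$. This proves (5). ∎

## 4. Examples and Lower Bounds

We give three constructions.

- Section 4.1 shows that Theorem 3.4 is sharp.
- Section 4.2 identifies the range norms for which norm-induced cuts cannot be improved.
- Section 4.3 shows that the exponent in Theorem 3.1 is also sharp for $1<q<\infty$ and $n\ge2$.

We repeatedly use a consequence of the triangle inequality:

$$\text{if }t\in[t_1,t_2]\text{ and }\xi\in\mathbb R,\text{ then }|\xi-t_i|\ge|t-t_i|\text{ for some }i\in\{1,2\}. \tag{9}$$

### 4.1. Sharpness for Joint Cuts

**Theorem 4.1.** Let the range carry the $q$-norm, $1\le q<\infty$, and let the domain norm be a) polyhedral or b) the $q$-norm. There are a full-dimensional polytope $\Omega$ and a constant $c>0$ such that, for every $\eta\in(0,1/2]$, some infeasible instance with slack $\eta$ and $A=\Omega$ satisfies

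$$N_{\rm cut}\ge c\,\eta^{-\max\{n-1,\,n/q\}}.$$

In case a), it has $m=2$ and $N_{\rm joint}\le2$. In case b), it has $m=n+1$ and $N_{\rm joint}\le2^n$.

*Proof.* Let $K=8^qnq$. We consider the two parameter choices

$$(\sigma,\delta)=\big(0,(K\eta)^{1/q}\big)\qquad\text{and}\qquad(\sigma,\delta)=\big(\tfrac12,K\eta\big).$$

Put $\beta=(\lambda^q-\sigma^q)^{1/q}$ and $\Gamma=\|(\sigma+\delta,\beta)\|_q$. For the first choice, $\Gamma^q=\lambda^q+K\eta>1$, as $1-\lambda^q\le q\eta$. For the second, convexity gives $\Gamma\ge\lambda+(\sigma/\lambda)^{q-1}\delta\ge1+4^qnq\eta$.

a) Let $e$ lie in the relative interior of a facet of the unit ball, and let $\varphi$ be the linear functional that equals $1$ on this facet. Define

$$\Omega=\{x\mid\|x-e\|+\|x+e\|\le2\},\qquad r(x)=\big(\delta+\sigma|\varphi(x)|,\ \beta(\varphi(x)-1)\big).$$

The polytope $\Omega$ contains $\pm e$ and lies in the unit ball. It also contains a neighborhood of $0$, since $\|e\pm x\|=1\pm\varphi(x)$ for small $x$. The function $r$ is $\lambda$-Lipschitz, and its second component is never positive. For every $z\le0$,

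$$\|z-r(e)\|_q+\|z-r(-e)\|_q\ge\|(\sigma+\delta,-z_2)\|_q+\|(\sigma+\delta,z_2+2\beta)\|_q\ge2\Gamma>2. \tag{10}$$

Hence the joint cut in $\{e,-e\}$ removes all of $\Omega$.

b) Let $\Omega=[-1,1]^n$, $S=\{-1,1\}^n$, and $\varphi(x)=x_1$. With components indexed from $0$, define the $\lambda$-Lipschitz function

$$r(x)=\big(\delta+\sigma|x_1|,\ \beta(x_1-1),\ \lambda(x_2-1),\dots,\lambda(x_n-1)\big).$$

Given $x\in\Omega$ and $z\le0$, we construct a vertex $s$ with $\|z-r(s)\|_q>\|x-s\|_q$. For $i\ge2$, use (9) to choose $s_i$ with

$$|z_i-\lambda(s_i-1)|^q\ge\lambda^q|x_i-s_i|^q\ge|x_i-s_i|^q-2^qq\eta .$$

For $\sigma=0$, choose $s_1$ in the same way. Component $0$ then contributes at least $K\eta$, which exceeds the total loss of at most $2^qnq\eta$.

For $\sigma=1/2$, let $D(s_1)\ge1/2$ be the $q$-distance between $z$ and $r(s)$ in the components $0$ and $1$. As in (10), $D(1)+D(-1)\ge2\Gamma$. So one choice of $s_1$ satisfies $D(s_1)-|x_1-s_1|\ge\Gamma-1$. Then

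$$D(s_1)^q-|x_1-s_1|^q\ge2^{1-q}(\Gamma-1)\ge2^{q+1}nq\eta,$$

which again exceeds the loss.

It remains to count norm-induced cuts. In both a) and b), we have $\rho=\delta+\sigma|\varphi|$. For $\sigma=0$, every cut has radius $\delta$, so $N_{\rm cut}\ge c\delta^{-n}\ge c\eta^{-n/q}$. For $\sigma=1/2$, a cut in $s$ that meets the hyperplane $\{\varphi=0\}$ has $|\varphi(s)|<\delta+|\varphi(s)|/2$. Its radius is therefore less than $2\delta$. Covering $\Omega\cap\{\varphi=0\}$ requires $c\delta^{-(n-1)}\ge c\eta^{-(n-1)}$ cuts. We take the better of the two choices. ∎

**Remark 4.2.** For $\lambda=1$ and $\sigma=0$, the construction works for every $\delta>0$. Any placement of norm-induced cuts then needs $c\delta^{-n}$ evaluations, which is the order of the termination bound in [3, Section 4]. Yet two, respectively $2^n$, evaluations at fixed points prove infeasibility. Without slack, the possible improvement is therefore unbounded.

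### 4.2. General Monotone Norms

A *weighted maximum norm* has the form $\|z\|_Y=\max_j\alpha_j|z_j|$ with all $\alpha_j>0$. A Lipschitz constant for such a norm amounts to one constant per component.

**Theorem 4.3.** Fix a domain norm and a monotone range norm. If the latter is a weighted maximum norm, then $N_{\rm cut}=N_{\rm all}$ for all instances. Otherwise, there are instances with slack $\eta$ such that $N_{\rm joint}\le2$, while $N_{\rm cut}\to\infty$ as $\eta\to0$.

*Proof.* In the first case, suppose that $x\in A$ satisfies (NC) for all $s\in S$. Then $\tilde r_j(y)=\min\{r_j(y),\|y-x\|/\alpha_j\}$ defines a $1$-Lipschitz function that agrees with $r$ on $S$ and is feasible at $x$. Hence c) implies a) in Definition 2.2.

In the second case, rescale the components so that all $\|e_j\|_Y=1$. The all-ones vector then has norm greater than $1$, since otherwise monotonicity would force the maximum norm. Take an inclusion-minimal set $I$ whose indicator vector has norm greater than $1$. We may assume $1\in I$. Let $b$ be the indicator vector of $I\setminus\{1\}$.

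The convex function $\psi(t)=\|te_1+b\|_Y$ satisfies $\psi(0)=1<\psi(1)$. Fix $t_0\in(0,1)$ with $\psi(t_0)>1$, and put $K=3\psi(t_0)/(\psi(t_0)-1)$. Let $e$ be a unit vector of the domain and $\varphi$ a functional of norm one with $\varphi(e)=1$. On the segment $A=\Omega=[-e,e]$, define the $\lambda$-Lipschitz function

$$r(x)=\frac{\lambda}{\psi(t_0)}\Big((t_0|\varphi(x)|+K\eta)\,e_1+(\varphi(x)-1)\,b\Big).$$

As in (10), the distances of any $z\le0$ to $r(e)$ and $r(-e)$ sum to at least

$$2\lambda\,\psi(t_0+K\eta)/\psi(t_0)\ge2\lambda(1+3\eta)>2.$$

Thus $N_{\rm joint}\le2$. On the other hand, a cut in $s$ removes $te$ only if $|t-\varphi(s)|<t_0|\varphi(s)|+K\eta$. If it removes both $te$ and $t'e$, where $K\eta\le t\le t'$, then $t'\le5t/(1-t_0)$. Hence $N_{\rm cut}\ge c\log(1/\eta)$ for small $\eta$. ∎

### 4.3. Beyond Joint Cuts

A joint cut ignores the Lipschitz inequalities between two points that have not been evaluated. Where Lipschitz extension fails, these can carry further information. The next example passes a lower bound on one component along chains of such points.

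**Theorem 4.4.** Let $n\ge2$ and $1<q<\infty$, and let $\mathbb R^{n+1}$ carry the $q$-norm. There are a norm on $\mathbb R^n$ and a constant $C$ such that, for all sufficiently small $\eta$, some instance with slack $\eta$ satisfies

$$N_{\rm all}\le C\log(1/\eta)\qquad\text{and}\qquad N_{\rm cut}\ge\eta^{-n}/\log^C(1/\eta).$$

Its domain is a finite union of boxes of dimension at most $n-2$.

*Proof.* All constants depend only on $n$ and $q$.

*Step 1: The norm.* Let $B_1=\{v\in\mathbb R^2\mid|v_1|^q+2|v_2|^q\le1\}$, and let $B_2$ arise by swapping the coordinates. Their convex hull $B$ lies in the unit ball of the $q$-norm. We can therefore write the norm with unit ball $B$ as $(|v_1|^q+|v_2|^q+D(v_1,v_2)^q)^{1/q}$ with $D\ge0$. We claim that, for some $M\ge1$,

$$\min\Big\{|v_1|,\ |v_2|,\ \tfrac1M\max\{|v_1|,|v_2|\}\Big\}\le D(v_1,v_2)\le\min\{|v_1|,|v_2|\}. \tag{11}$$

The upper bound holds because $B\supseteq B_1\cup B_2$. At a point $v\in\partial B_1$ with $2|v_2|^{q-1}\le|v_1|^{q-1}$, the outer normal $\varphi$ satisfies $|\varphi_1|\ge|\varphi_2|$. Its maximum over $B_2$ is thus no larger than its maximum over $B_1$. Hence $v\in\partial B$ and $D(v)=|v_2|$. By symmetry, $D=\min\{|v_1|,|v_2|\}$ in cones around both axes. Off the axes, $D>0$, since the $q$-ball is strictly convex and its boundary meets $B_1\cup B_2$ only on the axes. Compactness and homogeneity now give the lower bound.

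On $\mathbb R^n$, we use the norm given by $\|v\|^q=\|v\|_q^q+D(v_1,v_2)^q$.

*Step 2: The instance.* Let $J$ be a large integer. For $1\le k<2^{J+2}$, let $\nu(k)$ be the largest power of two dividing $k$. Set

$$\pi_1=1,\qquad\pi_{k+1}=\pi_k+2M(\nu(k)+\nu(k+1)),\qquad G(t)=\max_k\big(\nu(k)-|t-\pi_k|\big)_+ .$$

The function $G$ is $1$-Lipschitz and consists of disjoint tents. They are supported in $[0,T]$, where $T=1+\max_k\pi_k$ satisfies $4M2^J\le T\le CJ2^J$.

For $0\le j\le J$, the *nodes of level $j$* are the planar points

$$(\pi_k,\ \pi_l+2^j)\quad\text{and}\quad(\pi_l+2^j,\ \pi_k),\qquad\text{where }\nu(k)=2^j,\ \nu(l)=2^{j+1}.$$

The function $G$ takes the value $2^j$ at both coordinates of such a node. Two distinct nodes lie in different tents in some coordinate. If their levels are $j$ and $j'$, their difference $v$ therefore satisfies

$$\max\{|v_1|,|v_2|\}\ge M(2^j+2^{j'}). \tag{12}$$

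The domain $\Omega$ consists of three kinds of points.

- The *core points of level $j$* are the pairs $(y,x')$, where $y$ is a node of level $j$. Here, $x'\in[0,T]^{n-2}$ for $j<J$ and $x'\in\{0,T\}^{n-2}$ for $j=J$.
- For each $j<J$, each $i\in\{1,2\}$, and each sign $\pm$, there is one *sheet*. It has two numbers $P,H\in\{3T,6T,\dots,24JT\}$, and no number is used twice. The sheet consists of the core points of level $j$ with their $i$th coordinate replaced by $\pm P$.
- The *anchors* of this sheet are the points with $x_i=\pm(P+a)$, $x_{3-i}\in\{-H,H\}$, and $x'\in\{0,T\}^{n-2}$, where $a=T/J^q$.

Sheets and anchors inherit the level $j$. Define $F=(F_0,\dots,F_n)$ by $F(x)=(2^j,x)$ at core and sheet points, and by

$$F(x)=\big(2^j,\ x\pm(2^{1/q}-1)a\,e_i\big)$$

at anchors, with the sign of the sheet. Let $r=\lambda(F-(0,R,\dots,R))$, with $R$ so large that only component $0$ is ever positive. Let $f$ be the distance to $[0,T]^n$ and $\tau=0$, so that $A$ is the set of core points. Finally, let $S$ consist of the anchors and the core points of level $J$. Then $|S|\le CJ$.

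*Step 3: The map $F$ is $1$-Lipschitz.* Let $v$ be the difference of two points of $\Omega$.

If neither is an anchor, we need $|\Delta F_0|\le D(v_1,v_2)$, and we may assume that the levels differ. For $i=1,2$, either both $i$th coordinates lie in $[0,T]$, where $G$ reproduces the values of $F_0$, or they differ by at least $T$. In both cases, $|v_i|\ge|\Delta F_0|$. Moreover, $\max\{|v_1|,|v_2|\}\ge M|\Delta F_0|$, by (12) or by $T\ge M2^J$. So (11) applies.

Two anchors of the same sheet satisfy $\|\Delta F\|_q=\|v\|_q$. An anchor and a point of its own sheet satisfy $|v_i|=a$ and $|v_{3-i}|\ge2T\ge Ma$. Hence $D=a$ and $\|\Delta F\|_q=\|v\|$.

All remaining pairs have $|v_1|,|v_2|\ge T$, so that $D\ge T/M$. They also satisfy

$$\|\Delta F\|_q\le\big(\|v\|_q^q+(T/(2M))^q\big)^{1/q}+2a.$$

Since $\|v\|\le CJT$, the first summand is at most $\|v\|-cT/J^{q-1}$. This absorbs $2a$ for large $J$. Thus $r$ has slack $\eta$.

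*Step 4: The anchors nearly determine two components.* Any $1$-Lipschitz $\tilde r$ that agrees with $r$ on $S$ corresponds to a $\lambda^{-1}$-Lipschitz map $\tilde F$ that agrees with $F$ on $S$. Note that $\lambda^{-q}\le1+C\eta$.

Let $x$ be a core point of level $j<J$, and let $y=(P,x_2,x')$ be its copy in the sheet $(j,1,+)$. By (9), some anchor $s$ of this sheet satisfies $|\tilde F_i(y)-s_i|\ge|y_i-s_i|$ for all $i\ge2$. As $\|y-s\|^q=2a^q+\sum_{i\ge2}|y_i-s_i|^q$, we get

$$|\tilde F_1(y)-P-2^{1/q}a|^q\le2a^q+C\eta(JT)^q .$$

Hence $\tilde F_1(y)\ge P-C\eta(JT)^q/a^{q-1}$. Since $\|x-y\|=P-x_1\le CJT$, this yields $\tilde F_1(x)\ge x_1-C\eta J^{q^2}T$. The other three sheets of level $j$ give the symmetric bounds. Together with $\tilde F=F$ on level $J$, we obtain for all core points

$$|\tilde F_i(x)-x_i|\le\varepsilon_0:=C\eta J^{q^2+1}2^J,\qquad i=1,2. \tag{13}$$

*Step 5: The lower bound descends through the levels.* Let $x$ be a core point of level $j<J$. By symmetry, assume that its node is $(\pi_k,\pi_l+2^j)$. The index $k$ lies between two consecutive multiples of $2^{j+3}$. Let $k'$ be their midpoint, so that $\nu(k')=2^{j+2}$. The values of $\nu$ strictly between the two multiples sum to $(j+3)2^{j+2}$, which gives $|\pi_k-\pi_{k'}|\le CJ2^j$.

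Let $y$ be a core point over the node $(\pi_{k'}+2^{j+1},\pi_l)$, which has level $j+1$. If $j+1<J$, its last $n-2$ coordinates are those of $x$. If $j+1=J$, then $y\in S$, and we choose these coordinates by (9). In both cases, $v=x-y$ satisfies $|\tilde F_i(x)-\tilde F_i(y)|\ge|v_i|$ for $i\ge3$. Further, $D(v_1,v_2)\le|v_2|=2^j$ and $\|v\|\le CJ2^j$. With (13), we find

$$
\begin{aligned}
|\tilde F_0(x)-\tilde F_0(y)|^q&\le\lambda^{-q}\|v\|^q-\sum_{i=1}^n(|v_i|-2\varepsilon_0)_+^q\\
&\le2^{jq}+C\eta\|v\|^q+C\varepsilon_0\|v\|^{q-1}.
\end{aligned}
$$

Therefore, $\tilde F_0(x)\ge\tilde F_0(y)-2^j-C\varepsilon_0J^{q-1}$. Starting from the value $2^J$ on level $J$, induction gives

$$\tilde F_0(x)\ge2^j-C_1\eta J^{q^2+q+1}2^J$$

at all core points of level $j$, for a constant $C_1$. Choose $J$ maximal such that the subtracted term is less than $1$. Then $\tilde r$ has no feasible point in $A$. Hence $N_{\rm all}\le CJ\le C\log(1/\eta)$, and $2^J\ge\eta^{-1}/\log^C(1/\eta)$.

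*Step 6: Counting cuts.* A cut in a point of level $j$ has radius less than $2^j$. Sheets and anchors have distance at least $T$ from the core. By (12), a core point of level $0$ can thus be removed only by a cut over the same node, and such a cut has radius less than $1$. There are at least $4^J$ nodes of level $0$, each carrying a copy of $[0,T]^{n-2}$. Consequently, $N_{\rm cut}\ge c\,4^JT^{n-2}\ge c\,2^{nJ}$. ∎

**Remark 4.5.** By Theorem 3.4, these instances satisfy $N_{\rm joint}/N_{\rm all}\ge\eta^{-(n-\kappa)}/\log^C(1/\eta)$, where $n-\kappa>0$. Hence the last statement of Theorem 3.4 does not extend to arbitrary domain norms, even for a Euclidean range.

## 5. Conclusion

We have determined how far norm-induced cuts can be improved on individual instances. For fixed $n$, $m$, and positive slack, NIC is within a constant factor of every deterministic method. As the slack vanishes, the largest gain from joint cuts under a $q$-norm on the range, $q<\infty$, has the exact order $\eta^{-\max\{n-1,n/q\}}$. With Euclidean norms on both sides, this is also the largest gain of any deterministic method: $\eta^{-1/2}$ for $n=1$ and $\eta^{-(n-1)}$ for $n\ge2$.

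Two questions remain open. The domain in Theorem 4.4 is not convex, and we do not know whether the exponent $n$ can occur on convex domains for $q>1$. Moreover, our benchmarks allow the best choice of evaluation points. For $n\ge2$, we do not know how closely a single adaptive method can approach $N_{\rm joint}$ on all instances.

## Appendix A. Proof of Lemma 3.3

For $n=1$, take the uniform measure and $U(\theta,w)=\{\theta\}$. Let $n\ge2$, so that $p\le2$. By John's theorem, we may choose coordinates in which $\|v\|\le\|v\|_2\le\sqrt n\,\|v\|$.

**The measure.** Let $\mathcal H$ be the surface measure on $\Sigma$. For $\omega\in\Sigma$, let $R(\omega)\in[0,1]$ be the largest radius, capped at $1$, of a Euclidean ball that contains $\omega$ and lies in the unit ball of $\|\cdot\|$. This is McMullen's rolling function. Schütt and Werner [6], see also [7, Theorem 1], prove the following for the boundary of any convex body containing the Euclidean unit ball. For $0\le t\le1$, the set $\{R\ge t\}$ is closed and

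$$\mathcal H(\{R\ge t\})\ge(1-t)^{n-1}\mathcal H(\Sigma).$$

Thus $\mathcal H(\{R<t\})\le C_nt$. Since $(n-1)/p'\le(n-1)/n<1$, the measure $R^{-(n-1)/p'}\,d\mathcal H$ has total mass at most $C_n$. Let $\mu$ be its normalization.

**The sets and property a).** Put $\varepsilon=1/(720n)$. Call $\beta>0$ *admissible* for $(\theta,w)$ if $\beta\le\varepsilon w^p$, or if some $\omega\in\Sigma$ satisfies

$$\|\omega-\theta\|\le\beta\le\varepsilon w\,R(\omega)^{1/p'}.$$

Admissible numbers exist and are at most $\varepsilon w$. Choose an admissible $\beta$ for which $2\beta$ is not admissible, and set

$$U(\theta,w)=\{\omega\in\Sigma\mid\|\omega-\theta\|\le\beta\}.$$

On this set, $R^{-1/p'}>\varepsilon w/(2\beta)$, as otherwise $2\beta$ would be admissible. The radial projection from $\Sigma$ to the Euclidean sphere does not increase Euclidean distances. The image of $U(\theta,w)$ contains a cap of radius $\beta/(2\sqrt n)$. Hence $\mathcal H(U(\theta,w))\ge c\beta^{n-1}$, and a) follows.

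**A smoothness estimate.** Let $R=R(\omega)>0$, and let $\{\varphi=1\}$ be the supporting hyperplane of the unit ball at $\omega$. We claim that, for all $v$,

$$\|\omega+v\|\le1+\varphi(v)+4n\|v\|^p/R^{p-1}. \tag{14}$$

If $\varphi(u)=0$, then $\omega+u$ has Euclidean distance at most $\|u\|_2^2/(2R)$ from the inscribed ball at $\omega$. Thus $\|\omega+u\|\le1+n\|u\|^2/(2R)$. For $\|v\|\le1/2$, write $v=\varphi(v)\omega+u$ with $\|u\|\le2\|v\|$. Homogeneity then gives

$$\|\omega+v\|-1-\varphi(v)\le4n\|v\|^2/R.$$

The left-hand side is always at most $2\|v\|$, so this inequality also holds for $\|v\|>1/2$. The geometric mean of the two bounds, with weights $p-1$ and $2-p$, yields (14).

**Property b).** Suppose that the two sets meet, and let $\beta$ be the larger of their radii. Then $\|\theta_1-\theta_2\|\le2\beta\le w$. Put $t=1-d$. If $\beta\le\varepsilon w^p$, the claim follows from $\|\theta_1-d\theta_2\|\le t+2d\beta$.

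Otherwise, admissibility provides a point $\omega$ within distance $3\beta$ of both $\theta_1$ and $\theta_2$ such that $\beta^p/R^{p-1}\le\varepsilon w^p$, where $R=R(\omega)$. Write $\theta_1-d\theta_2=t\omega+v$, so that $\|v\|\le6\beta$. Applying (14) to $\theta_2-\omega$ gives

$$\varphi(v)\le1-\varphi(\theta_2)\le4n(3\beta)^p/R^{p-1}.$$

Applying it to $v/t$, we conclude

$$\|\theta_1-d\theta_2\|\le t+\frac{4n(3^p+6^p)\beta^p}{(Rt)^{p-1}}\le t+\frac{w^p}{4t^{p-1}}.$$

This proves b) for $d\ge1/2$. For $d<1/2$, we use the last estimate at $d=1/2$ and obtain

$$\|\theta_1-d\theta_2\|\le1-2d+2d\,\|\theta_1-\tfrac12\theta_2\|\le t+d\,w^p\le t+\frac{d\,w^p}{t^{p-1}}.\qquad∎$$
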